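# The Optimal Error of Distributed Target Tracking with Imperfect Fading Estimates: Riccati Bounds and Sharp Growth Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a sensor network can track a linear Gaussian target when its scalar linear measurements undergo Rayleigh fading and each fading coefficient is known only up to a bounded relative error. The error density is a truncated Gaussian, possibly tapered by a power at its endpoints. We prove that the error matrix of every estimator, however nonlinear, is at least a constant times the mean of an explicit random Riccati recursion. When no receiver noise is added after the fading, the optimal estimator attains this bound up to a constant for tapered errors, and up to a squared logarithm of the cumulative signal-to-noise ratio for untapered errors. The constants do not depend on the dynamics, the network or the time horizon. For kinematic targets and position sensors, with receiver noise allowed, we find the exact order of error growth, except at one critical taper. For a constant-velocity target and a fixed truncated Gaussian error, the optimal mean-square error at time $k$ is of order $k^{9/5}$, and small distributed linear programs attain it. The best estimator that is affine in the measurements has error of order $k^{9/4}$.

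**Index Terms:** distributed state estimation, channel fading, channel estimation error, Bayesian lower bounds, Riccati equation.

## I. Introduction

A wireless sensor network must compensate for fading before it can use its measurements. Compensation relies on channel estimates, and their errors multiply the signal. The resulting disturbance therefore grows as a target moves away from the origin.

With known fading coefficients the Kalman filter is optimal, and its stability is well understood [2], [3]. With unknown coefficients, the best linear filter and its stability were studied in [4], [5]. The recent work [6] treats distributed estimation with noisy channel estimates for a plant that is already stabilized by feedback.

Tang, Liu, Zhang, Zheng and Dong [1] brought channel estimation errors into distributed target tracking. They modeled the relative error as a truncated Gaussian, proposed the filter DUKF-Fc, and gave a sufficient condition for bounded mean-square error (MSE). That condition assumes that the covariance caused by channel estimation is bounded. This covariance is proportional to the square of the predicted output, which is unbounded for the usual kinematic targets. Their work thus leaves open what accuracy is possible for such targets, and which estimators reach it.

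Few limits are known for nonlinear estimators. Ranade and Sahai [7] proved an impossibility result for an unstable scalar system with continuous multiplicative noise, and [8] gives a converse for the related control problem. The posterior Cramér–Rao bound [9] applies to general systems, but it averages the information before inverting it. This is costly when the information is carried by rare samples, as it is for a truncated density.

This paper makes three contributions for the fading model of [1] with linear sensors.

1. For arbitrary linear dynamics and networks, Theorem 1 bounds the optimal error matrix from below by the mean of a random Riccati recursion. Without receiver noise, it gives a matching upper bound, up to a squared logarithm for untapered errors and up to a constant otherwise. The nonlinear problem is thereby reduced to a linear one.
2. For kinematic targets and position sensors, Theorem 2 gives the exact order of error growth when the error density has sharp enough endpoints. This includes the truncated Gaussian. A distributed algorithm attains the rate.
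3. In the same setting, Theorem 3 shows that affine estimators lose a power of $k$ for truncated Gaussian errors, but are order-optimal for sufficiently tapered errors.

Several ingredients are borrowed. State-dependent weights in Bayesian Cramér–Rao bounds go back to [10], and inverse information is used as the weight in [11]. Our weight is the inverse Hessian of a barrier. We control its derivative by the calculation behind strong self-concordance [12], and this makes the bound independent of the number of samples. The upper bounds use the Brascamp–Lieb inequality [13]. Fast rates for densities with endpoints are classical in statistics [14]. Linear-programming estimators and posterior contraction for such errors appear in nonparametric boundary estimation [15], [16], and Algorithm 1 adapts the former to tracking.

Section II states the model and Section III describes the estimators. Section IV contains the theorems and proofs, Section V gives applications, and Section VI concludes.

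*Notation.* We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|v\|_W^2=v^{\mathsf T}Wv$. The symbols $c,C$ denote positive constants that may change between occurrences. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for all large $k$.

## II. Problem Formulation

### A. Communication Graph

The nodes $\mathcal V=\{1,\dots,N\}$ communicate over a directed graph. In each slot, each link either delivers its packet or fails, and the receiver knows which. The link indicators are independent of all other variables.

Suppose that every node forwards everything it holds. Let $\mathcal I^i_k$ be the set of pairs $(j,t)$ such that the sample of node $j$ at time $t$ has reached node $i$ by time $k$. No protocol gives node $i$ information about any other sample.

### B. System Dynamics

The target and the sensors obey

$$x_{k+1}=F_kx_k+w_k,\qquad y^i_k=H^i_kx_k+v^i_k. \tag{1}$$

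Here $x_k\in\mathbb R^n$, and the outputs $y^i_k$, $k\ge1$, are scalar. The initial state is Gaussian with positive definite covariance. The noises are $w_k\sim\mathcal N(0,Q_k)$ and $v^i_k\sim\mathcal N(0,R^i_k)$, with $Q_k\succ0$ and $R^i_k>0$.

### C. Effects of Channel Fading

As in [1], a sample consists of a faded measurement and a channel estimate:

$$z^i_k=\vartheta^i_ky^i_k+n^i_k,\qquad \hat\vartheta^i_k=\eta^i_k\vartheta^i_k,\qquad \eta^i_k=1+\Delta^i_k\xi^i_k. \tag{2}$$

The coefficient $\vartheta^i_k$ is Rayleigh distributed. The receiver noise $n^i_k$ is centered Gaussian, possibly zero. The known constant $\Delta^i_k\in(0,1/2]$ bounds the relative error. The variable $\xi^i_k$ has density proportional to

$$(1-\xi^2)^{\alpha-1}e^{-\kappa\xi^2/2},\qquad |\xi|<1, \tag{3}$$

where $\alpha\ge1$ and $\kappa>0$. The case $\alpha=1$ is the truncated Gaussian of [1]. We call the errors *tapered* when $\alpha>1$.

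**Assumption 1.** The variables $x_0,w_k,v^i_k,n^i_k,\vartheta^i_k,\xi^i_k$ are mutually independent.

Let $M^i_k$ be the mean of the conditional covariance of $x_k$ given the samples in $\mathcal I^i_k$. Every protocol and estimator satisfies
$$\mathbb E[(x_k-\hat x^i_k)(x_k-\hat x^i_k)^{\mathsf T}]\succeq M^i_k.$$
Forwarding all samples and taking the conditional mean gives equality. Our goal is to determine $M^i_k$.

## III. Estimation under Channel Fading

### A. A Reference Riccati Recursion

Define

$$\Xi^j_t=1-(\xi^j_t)^2,\qquad D^j_t=(\Delta^j_t\,y^j_t\,\Xi^j_t)^2. \tag{4}$$

For fixed $i$ and $k$, start from $\Pi_0=\operatorname{Cov}(x_0)$ and iterate

$$\Pi_t^{-1}=(F_{t-1}\Pi_{t-1}F_{t-1}^{\mathsf T}+Q_{t-1})^{-1}+\sum_{j:(j,t)\in\mathcal I^i_k}\frac{H^{j\mathsf T}_tH^j_t}{R^j_t+D^j_t} \tag{5}$$

up to $t=k$. Call the result $\Pi^i_k$. It is the Kalman covariance obtained when the $D^j_t$ are treated as known additional noise variances.

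In (5), a sample counts as precise when its channel error is near an endpoint of its range. The nodes do not know which samples these are, so (5) is not itself a filter. Its mean can be computed by simulation or estimated by linear methods.

### B. Conditional-Mean Estimators

The upper bounds of Theorem 1 use only the ratios $u=z/\hat\vartheta$. Without receiver noise, $u=y/\eta$, and the posterior given these ratios is log-concave. For $\alpha>1$ we use its mean. For $\alpha=1$ we first multiply each ratio by a small random dither, specified in the proof.

### C. Interval Fitting for Kinematic Targets

For a time-invariant $F$ with eigenvalue $1$, let $\mathcal U$ be the generalized eigenspace at $1$ and $P_1$ its spectral projection. Let $A$ be the restriction of $F$ to $\mathcal U$, and let $d$ be the size of its largest Jordan block. Put $h=d-\tfrac12$.

**Assumption 2.** The matrices, the noise variances and the Rayleigh laws are time-invariant, and the following hold.

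1. $F$ has spectral radius one and has $1$ as an eigenvalue. Jordan blocks at other eigenvalues on the unit circle have size less than $d$.
2. The sensors are jointly detectable, and each observes position, in the sense that $H^j(F-I)^{d-1}P_1\ne0$.
3. The graph is strongly connected. The link indicators are independent, with success probabilities bounded away from zero.
4. $\Delta^j_k=\Delta^j(1+k)^{-\beta}$ with $0\le\beta<h$. If $F$ has an eigenvalue other than $1$ on the unit circle, then $\beta=0$.

**Algorithm 1.** Given a window length $T=T_k$, each node does the following at every sufficiently large time $k$.

*Step 1: Intervals.* For $0\le t<T$, form the interval $I_t$ with endpoints $u_{k-t}(1\pm\Delta_{k-t})$, and the weight $\omega_t=\min(1,\hat\vartheta_{k-t})$.

*Step 2: Local estimation.* Find a polynomial $\hat p$ of degree less than $d$ that minimizes
$$\max_{0\le t<T}\omega_t\operatorname{dist}(\hat p(t),I_t).$$
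This is a linear program in $d+1$ variables.

*Step 3: Global estimation.* Keep and relay the newest polynomial from each source, with its time stamp. Let $\hat p^j$ be the one held from source $j$, and $\tau_j$ its age. A missing polynomial is taken to be zero. Output the least-squares solution $\hat x\in\mathcal U$ of
$$H^jA^{-l}\hat x=\hat p^j(l-\tau_j),\qquad j\in\mathcal V,\quad 0\le l<d.$$

## IV. Performance Analysis

We first collect four lemmas. Write $\Pi(D)$ for the result of (5) with arbitrary nonnegative constants $D=(D^j_t)$.

**Lemma 1.**

(a) If $\lambda\ge1$ and $R^j_t+D'^{j}_t\le\lambda(R^j_t+D^j_t)$ for all samples, then $\Pi(D')\preceq\lambda\Pi(D)$.

(b) For every nonzero path $\delta_0=0,\delta_1,\dots,\delta_k$, we have $\Pi(D)\succeq\delta_k\delta_k^{\mathsf T}/\mathcal E(\delta)$, where

$$\mathcal E(\delta)=\sum_{t<k}\|\delta_{t+1}-F_t\delta_t\|^2_{Q_t^{-1}}+\sum_{j\in\mathcal V}\sum_{t=1}^k\frac{(H^j_t\delta_t)^2}{R^j_t+D^j_t}. \tag{6}$$

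*Proof:* For (a), apply the affine estimator that is optimal for $D$ to the model with $D'$. For (b), let $\mathcal J$ be the posterior precision matrix of the whole path. Then $\delta^{\mathsf T}\mathcal J\delta\le\mathcal E(\delta)$, and Cauchy–Schwarz gives $\mathcal J^{-1}\succeq\delta\delta^{\mathsf T}/(\delta^{\mathsf T}\mathcal J\delta)$. ∎

**Lemma 2** ([13]). Let $\Gamma\succ0$, and let $\pi$ have density proportional to
$$\exp\Big(-\tfrac12\|y-\mu\|^2_{\Gamma^{-1}}-\sum_a\Phi_a(y_a)\Big)$$
on a bounded open box, where each $\Phi_a$ is convex. Then, for every vector $b$,
$$\operatorname{Var}_\pi(b^{\mathsf T}y)\le\mathbb E_\pi\, b^{\mathsf T}\big(\Gamma^{-1}+\operatorname{diag}\Phi_a''(y_a)\big)^{-1}b,$$
with the second derivatives taken almost everywhere.

For smooth $\Phi_a$, this is the Brascamp–Lieb inequality on a convex set. The general case follows by mollifying on smaller boxes. The second derivatives converge almost everywhere, and the integrand is at most $b^{\mathsf T}\Gamma b$.

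Lemma 2 draws no information from a hard endpoint. The next lemma shows that dithering turns such an endpoint into curvature.

**Lemma 3.** Let $\alpha=1$, and let $f$ be the density of $\eta=1+\Delta\xi$. There are $r_0\in(0,1/12]$ and $c>0$, depending only on $\kappa$, with the following property. For $0<r\le r_0$ and $\tau=r\Delta$, put
$$\Lambda(t)=\int_{te^{-\tau}}^{te^\tau}f(\eta)\,d\eta,\qquad \Psi=-\log\Lambda,\qquad t>0.$$
Then $\Psi$ is convex on the set where $\Lambda>0$. Almost everywhere on that set, $\Psi''\ge c/\Delta^2$. Moreover, $\Psi''\ge c/\tau^2$ when $[te^{-\tau},te^\tau]$ contains one of the endpoints $1\pm\Delta$.

*Proof:* The function $f(\eta)\mathbf 1\{te^{-\tau}\le\eta\le te^\tau\}$ is log-concave in $(t,\eta)$. Marginals of log-concave functions are log-concave [17], so $\Psi$ is convex.

Suppose that the interval contains an endpoint. It contains only one, and its part inside the support has length at most $3\tau$. Let $X=f/\Lambda$, with $f$ evaluated at the end of the interval that lies inside the support. Since $|f'|\le\kappa f/\Delta$, for $r\le1/(12\kappa)$ we have $X\ge1/(6\tau)$ and $\kappa/\Delta\le X/2$. Differentiating twice gives
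$$\Psi''\ge e^{-2\tau}X(X-\kappa/\Delta)\ge c/\tau^2.$$

Otherwise $\Lambda(t)=\int_{-\tau}^{\tau}e^{-g(te^s)}ds$, where $g(\eta)=-\log(\eta f(\eta))$. Hence
$$\Psi''(t)=\mathbb E_s[e^{2s}g''(te^s)]-\operatorname{Var}_s[e^sg'(te^s)],$$
where $s$ has density proportional to the integrand. We have $g''\ge\kappa/\Delta^2$ and $|g'|+g''\le C/\Delta^2$. Therefore $\Psi''\ge(\kappa e^{-2\tau}-Cr^2)/\Delta^2$, and it suffices to take $r_0$ small. ∎

**Lemma 4.** Let Assumptions 1 and 2 hold, and let $T=\lceil k^\nu\rceil$ with $0<\nu<1$. If $F$ has an eigenvalue other than $1$ on the unit circle, assume also that $h\nu>h-1$. For a node $j$ and $0\le t<T$, write
$$y^j_{k-t}=p(t)+e_t,\qquad p(t)=H^jA^{-t}P_1x_k.$$
Then $p$ is a polynomial of degree less than $d$. For large $k$,
$$\mathbb E\max_te_t^2+\mathbb E\|(I-P_1)x_k\|^2\le CT^{2h},$$
$$\mathbb E\max_t(y^j_{k-t})^2\le Ck^{2h},\qquad \min_t\operatorname{Var}(y^j_{k-t})\ge ck^{2h}.$$
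Moreover, for each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $k$, $\min_t|y^j_{k-t}|\ge c_\epsilon k^h$ with probability at least $1-\epsilon$.

*Proof:* Put $J=A-I$, so that $A^{-t}=\sum_{l<d}\binom{-t}{l}J^l$. This shows that $p$ is a polynomial. From $\|J^lA^s\|\le C(1+s)^{d-1-l}$ we get $\mathbb E\|J^lP_1x_k\|^2\le Ck^{2(h-l)}$. Thus $\mathbb Ep(0)^2\le Ck^{2h}$ and
$$\mathbb E\max_t|p(t)-p(0)|^2\le Ck^{2h}(T/k)^2.$$

The remainder is
$$e_t=-H^jA^{-t}\sum_{s=1}^tA^{s-1}P_1w_{k-s}+H^j(I-P_1)x_{k-t}+v^j_{k-t}.$$
Expand $A^{-t}$ and apply Doob's inequality to each sum $\sum_sJ^lA^{s-1}P_1w_{k-s}$. The maximum of the first term then has second moment at most $C\sum_lT^{2l}T^{2(h-l)}\le CT^{2h}$.

The Gaussian vectors $(I-P_1)x_{k-t}$ have second moments $O(k^{2h-2})$ if there is another eigenvalue on the unit circle, and $O(1)$ otherwise. Taking a maximum over $t$ costs a factor $C\log T$. So the other two terms also contribute $O(T^{2h})$. This proves the upper bounds.

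By Assumption 2,
$$\operatorname{Var}(y^j_k)\ge c\sum_{s<k}\|H^jF^s\|^2\ge ck^{2h},$$
and the same holds throughout the window. Hence $\mathbb P(|y^j_k|\le\theta k^h)\le C\theta$. Finally, the bounds above give $k^{-h}\max_t|y^j_{k-t}-y^j_k|\to0$ in probability. ∎

**Theorem 1.** Under Assumption 1, the following hold for every system (1)–(3), every network, every node $i$ and every time $k$.

(a) With $C_0=\alpha+4+(\kappa+1)/4$,
$$M^i_k\succeq\frac1{9C_0}\,\mathbb E\Pi^i_k. \tag{7}$$

(b) If there is no receiver noise and $\alpha>1$, then
$$M^i_k\preceq\max\Big(1,\frac2{\alpha-1}\Big)\,\mathbb E\Pi^i_k. \tag{8}$$

(c) If there is no receiver noise and $\alpha=1$, then
$$M^i_k\preceq C_\kappa\log^2(2+\Omega_k)\,\mathbb E\Pi^i_k,\qquad \Omega_k=\sum_{j\in\mathcal V}\sum_{t=1}^k\frac{\mathbb E(y^j_t)^2}{R^j_t}, \tag{9}$$
where $C_\kappa$ depends only on $\kappa$.

*Proof:* We condition on the link indicators and average over them at the end. Number the available samples $a=1,\dots,m$. Their outputs form a vector $y\sim\mathcal N(\mu,\Gamma)$, and $\Gamma\succ0$ because each $R_a>0$.

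Fix $\ell\in\mathbb R^n$. Write $\ell^{\mathsf T}x_k=b^{\mathsf T}y+\zeta$, where $\zeta$ is Gaussian and independent of $y$ and of the samples. Then
$$\mathcal K(D):=\ell^{\mathsf T}\Pi(D)\ell=\operatorname{Var}\zeta+b^{\mathsf T}(\Gamma^{-1}+\operatorname{diag}D_a^{-1})^{-1}b. \tag{10}$$
Likewise, $\ell^{\mathsf T}M^i_k\ell$ is $\operatorname{Var}\zeta$ plus the optimal MSE for $b^{\mathsf T}y$.

Revealing the receiver noise can only reduce the optimal error. We may therefore set it to zero in (a) as well.

*Step 1: The posterior given the ratios.* Given $y_a$, the ratio $u_a=y_a/\eta_a$ has density $f_a(y_a/u_a)|y_a|/u_a^2$, where $f_a$ is the density of $\eta_a$. So the law $\pi_u$ of $y$ given $u$ is supported on the box where all the numbers $\xi_a=(y_a/u_a-1)/\Delta_a$ lie in $(-1,1)$. Its density is proportional to $e^{-U}$, with
$$U=\tfrac12\|y-\mu\|^2_{\Gamma^{-1}}+\sum_a\Phi_a,\qquad \Phi_a=-(\alpha-1)\log(1-\xi_a^2)+\tfrac\kappa2\xi_a^2-\log|y_a|.$$

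Put $\rho_a=\Delta_a|u_a|(1-\xi_a^2)/2$. It is a function of $y_a$ that vanishes on the two corresponding faces of the box. Since $1/2\le y_a/u_a\le3/2$,
$$|\rho_a'|\le1,\qquad \rho_a\le|y_a|/2,\qquad \rho_a^2\le D_a\le9\rho_a^2. \tag{11}$$
Differentiation gives
$$\Phi_a''=\frac{(\alpha-1)(1+\xi_a^2)}{2\rho_a^2}+\frac{\kappa}{\Delta_a^2u_a^2}+\frac1{y_a^2},$$
and hence
$$\frac{\alpha-1}{2\rho_a^2}\le\Phi_a''\le\frac{\alpha-1+(\kappa+1)/4}{\rho_a^2}. \tag{12}$$

Lemma 2 and the tower property give $\ell^{\mathsf T}M^i_k\ell\le\mathbb E\mathcal K(1/\Phi'')$. Part (b) now follows from (11), (12) and Lemma 1(a).

*Step 2: A vector field tangent to the box.* For fixed $u$, define
$$\Sigma=\operatorname{diag}\rho_a^2,\qquad G=\Gamma^{-1}+\Sigma^{-1},\qquad V=G^{-1}b=\Sigma(\Gamma+\Sigma)^{-1}\Gamma b.$$
The last expression shows that $V_a$ is $\rho_a^2$ times a function that is smooth on the closed box. The same holds for the $a$th component of $W=(V\cdot\nabla)V$. Neither field has flux through the boundary.

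Also, $\rho_a\partial_aU$ is smooth on the closed box. Hence so is
$$\psi_0=\operatorname{div}V-V\cdot\nabla U.$$
Integration by parts gives $\mathbb E_{\pi_u}\psi_0^2=-\mathbb E_{\pi_u}[V\cdot\nabla\psi_0]$. Direct expansion gives
$$V\cdot\nabla\psi_0=(\operatorname{div}W-W\cdot\nabla U)-\operatorname{tr}[(\nabla V)^2]-V^{\mathsf T}\nabla^2U\,V.$$
The term in parentheses has mean zero. Therefore
$$\mathbb E_{\pi_u}\psi_0^2=\mathbb E_{\pi_u}\big[V^{\mathsf T}\nabla^2U\,V+\operatorname{tr}[(\nabla V)^2]\big]. \tag{13}$$

*Step 3: A bound independent of $m$.* Differentiating $GV=b$ gives
$$\partial_lV_a=2(G^{-1})_{al}\,\rho_l'V_l/\rho_l^3.$$
Set $K=\Sigma^{-1/2}G^{-1}\Sigma^{-1/2}$ and $g_a=\rho_a'V_a/\rho_a$. Since $0\preceq K\preceq I$, each row satisfies $\sum_lK_{al}^2=(K^2)_{aa}\le1$. Using $2g_ag_l\le g_a^2+g_l^2$, we obtain
$$\operatorname{tr}[(\nabla V)^2]=4\sum_{a,l}K_{al}^2g_ag_l\le4\sum_a\frac{V_a^2}{\rho_a^2}. \tag{14}$$

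*Step 4: Proof of (a).* The full data $(z,\hat\vartheta)$ are equivalent to $(u,z)$. Given $(y,u)$, the $z_a=\vartheta_ay_a$ are independent. If $\sigma_a$ is the Rayleigh scale, the density of $z_a$ on the appropriate half-line is
$$\frac{|z_a|}{\sigma_a^2y_a^2}\exp\Big(-\frac{z_a^2}{2\sigma_a^2y_a^2}\Big).$$
Its logarithmic derivative in $y_a$ is $S_a/y_a$, where $S_a=\vartheta_a^2/\sigma_a^2-2$ has mean zero and variance four.

Let $\mathsf p(y,u,z)$ be the joint density, and put
$$\psi=\frac{\operatorname{div}_y(\mathsf pV)}{\mathsf p}=\psi_0+\sum_a\frac{V_aS_a}{y_a}.$$
The $S_a$ are independent of each other and of $(y,u)$. By (11)–(14),
$$\mathbb E\psi^2=\mathbb E\psi_0^2+4\,\mathbb E\sum_a\frac{V_a^2}{y_a^2}\le C_0\,\mathbb E[V^{\mathsf T}GV]=C_0\,\mathbb E[b^{\mathsf T}G^{-1}b].$$
This is finite because $G^{-1}\preceq\Gamma$.

Let $\varphi(u,z)$ be any square-integrable estimator. Integrating by parts in $y$ for fixed $(u,z)$ gives
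$$\mathbb E[(b^{\mathsf T}y-\varphi)\psi]=-\mathbb E[b^{\mathsf T}G^{-1}b].$$
By Cauchy–Schwarz,
$$\mathbb E(b^{\mathsf T}y-\varphi)^2\ge C_0^{-1}\,\mathbb E[b^{\mathsf T}G^{-1}b].$$
Thus $\ell^{\mathsf T}M^i_k\ell\ge C_0^{-1}\mathbb E\mathcal K(\rho^2)$. By (11) and Lemma 1(a), this is at least $(9C_0)^{-1}\mathbb E\mathcal K(D)$, which proves (7).

*Step 5: Proof of (c).* Constants in this step depend only on $\kappa$. Let $L=\lceil\log_2(2+2\Omega_k)\rceil$. Independently for each sample, draw $r_a$ uniformly from $\{r_02^{-l}:0\le l<L\}$. Put $\tau_a=r_a\Delta_a$, and draw $s_a$ uniformly from $[-\tau_a,\tau_a]$. We estimate from the $r_a$ and the dithered ratios $u_a'=u_ae^{s_a}$ alone.

The likelihood of $y_a$ is proportional to $\Lambda(y_a/u_a')$, with $\Lambda$ as in Lemma 3. At the true output, $y_a/u_a'=\eta_ae^{-s_a}$. The interval in Lemma 3 then contains $1-\Delta_a$ whenever $s_a\ge0$ and $\eta_a\le1-\Delta_a+\tau_a/2$. Given $r_a$, this event has probability at least $cr_a$.

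Let $\Theta_a=r_a$ on this event, and $\Theta_a=1$ otherwise. The $\Theta_a$ are independent of each other and of $y$. By Lemma 3, the negative log-likelihood has second derivative at least $c/(\Delta_ay_a\Theta_a)^2$ at the true output. Lemmas 2 and 1(a) give
$$\ell^{\mathsf T}M^i_k\ell\le C\,\mathbb E\mathcal K(\Delta^2y^2\Theta^2),$$
with products taken componentwise.

For $2^{-L}\le\theta\le1$, one of the dither levels lies in $[r_0\theta,\theta]$. Hence $\mathbb P(\Theta_a\le\theta)\ge c\theta/L$. On the other hand, $\mathbb P(\Xi_a\le\theta)\le C\theta$. Since $\Theta_a\le1$, it follows that $\Theta_a$ is stochastically dominated by $\max(CL\Xi_a,2^{-L})$ for a large enough $C$. As $\mathcal K$ is monotone,
$$\ell^{\mathsf T}M^i_k\ell\le CL^2\,\mathbb E\mathcal K(D+4^{-L}y^2). \tag{15}$$

It remains to remove the last term. Let $Z=\max_ay_a^2/R_a$. Two applications of Lemma 1(a) give
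$$\mathcal K(D+4^{-L}y^2)\le(1+4^{-L}Z)\mathcal K(D)\le\mathcal K(D)+4^{-L}Z(1+Z)\mathcal K(0).$$
Gaussian moments give $\mathbb E[Z(1+Z)]\le\Omega_k+3\Omega_k^2\le4^L$. The number $\mathcal K(0)$ is deterministic and is at most $\mathcal K(D)$. So the expectation in (15) is at most $2\,\mathbb E\mathcal K(D)$, which proves (9). ∎

From here on, constants may depend on the system and the network, but not on $k$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with $1\le\alpha<2$ and any receiver-noise variances. Then, at every node,
$$\operatorname{tr}M^i_k\asymp k^{2h\nu},\qquad \nu=\frac{\alpha(h-\beta)}{1+\alpha h}. \tag{16}$$
Algorithm 1 with $T=\lceil k^\nu\rceil$ attains this order.

*Proof:* We have $0<\nu<1$, and $h\nu>h-1$ when $\beta=0$. So Lemma 4 applies. The window length satisfies
$$T^h\asymp k^{h-\beta}T^{-1/\alpha}. \tag{17}$$

*Lower bound.* Choose $e\in\mathcal U$ with $(A-I)^{d-1}e\ne0$. Set $\delta_t=0$ for $t\le k-T$, and
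$$\delta_{k-T+t}=T^{-1/2}\sum_{s<t}A^se,\qquad 0\le t\le T. \tag{18}$$
Then $\|\delta_t\|\le CT^h$ throughout, and $\|\delta_k\|\ge cT^h$ for large $k$. The first sum in (6) is constant.

By (3), $\mathbb P(\Xi\le\theta)\le C\theta^\alpha$. So, for small $c$, all $NT$ variables $\Xi$ in the window exceed $\theta_0=cT^{-1/\alpha}$ with probability at least $7/8$. Also $\mathbb E[\Xi^{-2};\Xi>\theta_0]\le C\theta_0^{\alpha-2}$. By Markov's inequality,
$$\sum_{j}\sum_{t<T}(\Xi^j_{k-t})^{-2}\le CT^{2/\alpha} \tag{19}$$
with probability at least $3/4$.

By Lemma 4, all outputs in the window exceed $ck^h$ in absolute value with probability at least $3/4$. On the intersection of these two events, (17) gives
$$\mathcal E(\delta)\le C+CT^{2h+2/\alpha}k^{-2(h-\beta)}\le C.$$
Lemma 1(b) and (7) now yield $\operatorname{tr}M^i_k\ge cT^{2h}$.

*Local estimation.* Fix a node, and index its samples by their age $t<T$. With $p$ and $e_t$ from Lemma 4, put
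$$q=\hat p-p,\qquad S=\max_t(|e_t|+2|n_t|),\qquad Y=\max_t|y_t|.$$
Then $\mathbb ES^2\le CT^{2h}$ and $\mathbb EY^2\le Ck^{2h}$.

The point $\bar y_t=y_t+n_t/\vartheta_t=\eta_tu_t$ belongs to $I_t$, and $\omega_t|\bar y_t-p(t)|\le S$. So the optimal value of the linear program is at most $S$.

Let $\xi_t'=\xi_t\operatorname{sgn}\bar y_t$. By the symmetry of (3), these are independent copies of $\xi$, and they are independent of $(x,v,n,\vartheta)$. The endpoints of $I_t$ are $\bar y_t\pm\Delta_t|u_t|(1\mp\xi_t')$. Also $1/\omega_t\le1+2/\vartheta_t$ and $|u_t|\le2Y+S/\vartheta_t$. Therefore, for both signs,
$$\pm q(t)\le C(1+\vartheta_t^{-1})\big(S+k^{-\beta}Y(1\mp\xi_t')\big). \tag{20}$$

Divide the window into $16d^2$ consecutive blocks of nearly equal length. Let $\|q\|$ be the maximum of $|q|$ on $[0,T-1]$. Markov's polynomial inequality gives $|q'|\le2d^2\|q\|/(T-1)$ there. Thus, for large $T$, there is a block on which $q$ has constant sign and $|q|\ge\|q\|/2$.

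In each block, keep the half of the samples with the largest $\vartheta_t$. For each sign, select the kept sample with the smallest $1\mp\xi_t'$. This smallest value has second moment $O(T^{-2/\alpha})$, because $\mathbb P(1\mp\xi\le\theta)\ge c\theta^\alpha$ for $\theta\le2$.

For a block of length $m$, the median of the $\vartheta_t$ is below $\theta$ with probability at most $(C\theta^2)^{m/2}$. So its inverse has bounded second moment. The smallest value, the median and the pair $(S,Y)$ are independent.

Apply (20) at the selected samples and sum over blocks and signs. By (17),
$$\mathbb E\|q\|^2\le C\big(T^{2h}+k^{2(h-\beta)}T^{-2/\alpha}\big)\le CT^{2h}. \tag{21}$$

*Global estimation.* In any $N$ consecutive slots, a fixed path from $j$ to $i$ delivers a message with probability bounded away from zero. So the ages $\tau_j$ have uniformly geometric tails. They are independent of the samples.

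For $\tau_j\le k/2$, the true polynomial of source $j$ takes the value $H^jA^{-l}A^{\tau_j}P_1x_{k-\tau_j}$ at $l-\tau_j$. Given $\tau_j$, this differs from $H^jA^{-l}P_1x_k$ by a variable with second moment $O(\tau_j^{2h})$. The fitted polynomial adds an error of at most $C(1+\tau_j)^{d-1}\|q\|$. The event that a polynomial is missing or older than $k/2$ has exponentially small probability, and the conditional second moments on it are polynomial in $k$.

Joint detectability makes the map $e\mapsto(H^jA^{-l}e)_{j\in\mathcal V,\,l<d}$ injective on $\mathcal U$. Hence (21) gives $\mathbb E\|\hat x-P_1x_k\|^2\le CT^{2h}$. Lemma 4 gives the same bound for $(I-P_1)x_k$. ∎

Call an estimator *affine* if it is affine in the measurements $z$, with coefficients that may depend on all channel estimates and link indicators.

**Theorem 3.** Let Assumptions 1 and 2 hold with $\beta=0$, and put $\gamma=4h^2/(2h+1)$.

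(a) For every $\alpha$, some affine estimator has MSE $O(k^\gamma)$.

(b) If $\alpha=1$, every affine estimator has MSE at least $ck^\gamma$ for large $k$.

(c) If $\alpha>2$, then $\operatorname{tr}M^i_k\asymp k^\gamma$.

*Proof:* Take $T=\lceil k^{2h/(2h+1)}\rceil$, so that $T^{2h}\asymp k^{2h}/T\asymp k^\gamma$. Lemma 4 applies.

(a) The sequence $z_{k-t}/\mathbb E\vartheta$ equals $p(t)+e_t$ plus centered uncorrelated noise of variance $O(k^{2h})$. Replace Steps 1 and 2 of Algorithm 1 by a least-squares polynomial fit to this sequence. Each fitted value on $[0,T-1]$ has weights of size $O(1/T)$. Hence $\mathbb E\|q\|^2\le C(T^{2h}+k^{2h}/T)$. Global estimation is unchanged.

(b) Condition on the channel estimates and link indicators. For each sample, let $\bar\vartheta$ and $s^2$ be the conditional mean and variance of $\vartheta$. In
$$z=\bar\vartheta y+(\vartheta-\bar\vartheta)y+n,$$
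the middle terms are centered, and are uncorrelated with the state, the outputs and each other. So the best affine error matrix is at least $\Pi(D')$, where $D'=s^2\,\mathbb Ey^2/\bar\vartheta^2$.

The density of $\eta$ given $\hat\vartheta$ is proportional to
$$f(\eta)\,\eta^{-2}\exp\big(-\hat\vartheta^2/(2\sigma^2\eta^2)\big).$$
Its logarithmic derivative is bounded by $C(1+\hat\vartheta^2)$ on an interval of fixed length. The density itself therefore obeys a bound of the same form. It follows that $\operatorname{Var}(1/\eta\mid\hat\vartheta)\ge c(1+\hat\vartheta^2)^{-2}$.

Since $\vartheta=\hat\vartheta/\eta$, we get $\mathbb E[\bar\vartheta^2/s^2]<\infty$. The path (18) then satisfies
$$\mathbb E\,\mathcal E(\delta)\le C+CT^{2h+1}k^{-2h}\le C.$$
Lemma 1(b) and Jensen's inequality prove the claim.

(c) Now $\mathbb E\Xi^{-2}<\infty$, so (19) holds with $CT$ on the right. The lower-bound argument of Theorem 2 gives $cT^{2h}$, and (a) gives the upper bound. ∎

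The gains of DUKF-Fc depend on its own estimates, so it is not affine in this sense. With linear sensors it is, like every estimator, subject to the lower bounds of Theorems 1 and 2.

## V. Applications

### A. Tracking an Underwater Target

The target in [1] makes a constant turn in the horizontal plane and has constant-velocity dynamics in depth. The turning block is diagonalizable, and the depth block is a Jordan block of size two. Hence $d=2$ and $h=3/2$.

Suppose that the sensors measure projections of position on directions that span $\mathbb R^3$ and all have a vertical component. Let the network satisfy Assumption 2, and let the channel errors be fixed. Theorems 2 and 3 then give the following orders.

| Channel error | Estimator | Order of MSE |
|---|---|---|
| Any | No measurements used | $k^3$ |
| Truncated Gaussian | Best affine | $k^{9/4}$ |
| Truncated Gaussian | Optimal, attained by Algorithm 1 | $k^{9/5}$ |
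| Tapered, $\alpha>2$ | Optimal | $k^{9/4}$ |

In particular, no estimator has bounded MSE, however small the fixed relative error is. The range-only sensors used in the simulations of [1] are nonlinear and are not covered by these theorems.

### B. Adding a Velocity Sensor

A velocity sensor violates Assumption 2, but Theorem 1 still applies. It produces a different exponent.

**Corollary 1.** Let Assumption 1 hold for a time-invariant system with $F=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, with $\alpha=1$, fixed error bounds and no receiver noise. Suppose that a node receives one position sample and one velocity sample at every time. Then, for large $k$,
$$ck^{13/9}\le\operatorname{tr}M_k\le Ck^{13/9}\log^2k.$$

*Proof:* Since $\Omega_k$ is polynomial in $k$, it suffices by Theorem 1 to show that $\mathbb E\operatorname{tr}\Pi_k\asymp k^{13/9}$. Split the last $T=Bm\asymp k^{7/9}$ slots into $B\asymp k^{4/9}$ blocks of length $m\asymp k^{1/3}$.

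For the upper bound, select the position sample with the smallest $\Xi$ in the window. It has $\mathbb ED\le Ck^3/T^2$. In each block, select the velocity sample with the smallest $\Xi$. It has $\mathbb ED\le Ck/m^2$.

In the reference model, propagate the position sample to time $k$, using the selected velocity in each block. The block errors are uncorrelated, and each has expected variance $O(m^3+k)$. The total is $O(k^3/T^2+Bk)=O(k^{13/9})$. The velocity error is at most its prior variance, which is $O(k)$.

For the lower bound, the following hold together with probability at least $1/2$, by the arguments for Lemma 4 and (19).

- Throughout the window, the position outputs exceed $ck^{3/2}$ and the velocity outputs exceed $ck^{1/2}$ in absolute value.
- The position samples satisfy $\sum\Xi^{-2}\le CT^2$.
- In at least half of the blocks, the velocity samples satisfy $\sum\Xi^{-2}\le Cm^2$.

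Let the velocity component of $\delta$ be a tent of height $\sqrt{m/B}$ on each of these blocks, and zero elsewhere. Let the position component be its running sum. The square of the final position component is of order $Bm^3\asymp k^{13/9}$.

In (6), the process term is $O(1)$, the velocity term is $O(m^3/k)$, and the position term is $O(Bm^3T^2/k^3)$. All three are bounded, so Lemma 1(b) completes the proof. ∎

### C. Energy Issue

Transmit power enters the model of [1] through the link success probabilities. In Theorem 2 these affect only the constants, provided they stay bounded away from zero. The accuracy of the channel estimates affects the exponent.

For example, suppose that the squared error bound is inversely proportional to the pilot energy $E_k$, and that $E_k$ is proportional to $(1+k)^{2\beta}$ with $0\le\beta<3/2$. Consider a constant-velocity target with position sensors and truncated Gaussian errors. Then (16) becomes
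$$\operatorname{tr}M^i_k\asymp\left(\frac{k^3}{E_k}\right)^{3/5}.$$
No power-law pilot schedule with exponent below three can keep the error bounded.

## VI. Conclusion

For linear Gaussian targets and the fading model (2)–(3), one random Riccati recursion bounds the error of every estimator from below, with a constant independent of the system, the network and the horizon. Without receiver noise, the bound is tight up to a constant for tapered errors and up to a squared logarithm for truncated Gaussian errors. For kinematic targets with position sensors, it yields sharp growth laws and shows that exploiting the truncation improves on all affine estimators by a power of time.

We have not determined whether the logarithm in (9) is necessary, or extended (8) and (9) to nonzero receiver noise. The growth law at the critical taper $\alpha=2$ and the case of nonlinear sensors are also not treated.
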